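\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\varnothing}

\begin{document}
\title{Counting the discontinuities of stable marriage correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider a marriage market with $k$ man types and $n$ woman types, each with a divisible mass. Move the masses along a line segment on which no nonempty set of man types always has the same mass as a set of woman types. The stable matching is then unique and continuous except at finitely many jumps. For fixed $k\ge2$, we show that the worst-case number of jumps is $\Theta(n^k)$. The worst-case number that rematch more than a fixed share $\eps\in(0,1)$ of the population is $\Theta(n^{k-2})$. With $k\ge4$ types on each side, $2^{k-3}$ jumps can each rematch almost everyone, although only two masses change. The upper bound on all jumps comes from a count of the trees that support stable matchings. When all pairs are mutually acceptable there are exactly $\binom{n+k}{k}$ such trees, whatever the rankings.
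\end{abstract}

\section{Introduction}

In the stable allocation model of \citet{BB02}, the men and women of \citet{GS62} are replaced by finitely many types, each with a divisible mass. \citet{ST26} study how the set $f(p)$ of stable matchings depends on the vector $p$ of masses. They prove that $f$ is continuous exactly where it is single-valued. Multiplicity requires some set of man types to have the same mass as some set of woman types. The discontinuities therefore lie on finitely many hyperplanes, and continuity is generic.

Comparative statics concern paths of populations, however, and a path may have to cross these hyperplanes. We ask how far generic continuity extends to the simplest paths. Along a line segment contained in none of the hyperplanes, $f$ has finitely many discontinuities (\textbf{jumps}). With $k$ man types and $n$ woman types, counting hyperplanes bounds their number by $(2^k-1)(2^n-1)$, while the example of \citet{ST26} has one jump. Informally, our main result is the following.

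\begin{thm*}
Fix $\eps\in(0,1)$, and take the worst case over preferences and over segments contained in none of the hyperplanes. For fixed $k\ge2$, there are $\Theta(n^k)$ jumps, and $\Theta(n^{k-2})$ jumps that rematch more than a share $\eps$ of the population. For $k=n\ge4$, both numbers lie between $2^{k-3}$ and $4^k$.
\end{thm*}

\paragraph*{Few employers, many workers.}
Suppose $k$ employers hire from $n$ types of workers. With two employers, the number of jumps that reassign a fixed share of the market is bounded independently of $n$. With three it can grow linearly in $n$, and each further employer adds one to the exponent.

\paragraph*{Negative implications.}
Generic continuity cannot be strengthened to a polynomial bound on the number of jumps, even for jumps that rematch $99\%$ of the population. Our exponential example only adds men of one type and women of one type in equal amounts. In its discrete version, each arrival of four people rematches almost everyone, although the stable matching is unique at every step.

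\paragraph*{Positive implications.}
If only one mass changes, there are at most $kn$ jumps. It follows that, at most sex ratios, the stable matching stays unique under relative perturbations of order $1/(kn)$ (Corollary~\ref{cor:typical}). Our lower bounds describe the worst case, and they use masses of very different magnitudes.

\medskip
We know of no earlier estimate of the worst-case number of jumps beyond the hyperplane count. \citet{AL16} prove generic uniqueness and continuity in a related continuum model, and \citet{AKL17} show the large effect of one entrant in a random market. Work on counting stable matchings, such as \citet{KWY26}, keeps the population fixed. The closest constructions come from linear programming. The doubling device in Section~\ref{sec:exp} is an ordinal version of those of \citet{Zadeh73} and \citet{DS} for minimum-cost flows, where the solution has exponentially many kinks but moves continuously. Our other constructions nest fast motions inside slow ones, in the spirit of the deformed products of \citet{AZ99}. Proposition~\ref{prop:trees} is an ordinal counterpart of a theorem of \citet{BR84} on the transportation problem, and its proof adapts the lattice-point argument of \citet{Postnikov09}.

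Section 2 gives the definitions. Section 3 divides the space of populations into cones on which $f$ is linear. Section 4 states and proves the main theorems, and Section 5 treats discrete markets.

\section{Model}

We use the model of \citet{ST26}. Let $M$ be a set of $k$ man types and $W$ a set of $n$ woman types; we often say ``man'' and ``woman'' for a type. Each type $i$ has a strict order $\succ_i$ over the opposite side and the unmatched option $\out$. A \textbf{population} is a vector $p\in\mathcal P=\mathbb R_{++}^{M\cup W}$. We write $p_A=\sum_{i\in A}p_i$, and $\|\cdot\|$ is the $\ell_1$ norm.

A \textbf{matching} at $p$ is a nonnegative matrix $Q$ indexed by $(M\cup\{\out\})\times(W\cup\{\out\})$, with $Q_{\out,\out}=0$, in which the row or column of each type $i$ sums to $p_i$. The \textbf{partners} of $i$ are the positions of its positive entries, possibly including $\out$. Its \textbf{cutoff} $c_i(Q)$ is its worst partner. The matching is \textbf{stable} if $c_i\succeq_i\out$ for all $i$ and no pair $(m,w)$ blocks, that is, has both $w\succ_m c_m$ and $m\succ_w c_w$. Stability depends only on the support of $Q$. Let $f(p)$ be the set of stable matchings at $p$.

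For nonempty $A\subseteq M$ and $B\subseteq W$, let $H_{A,B}=\{p:p_A=p_B\}$. A population in none of these hyperplanes is \textbf{strongly nondegenerate}.

\begin{defn}
A \textbf{segment} is an affine map $t\mapsto p(t)$ from a bounded open interval into $\mathcal P$. It is \textbf{regular} if no $H_{A,B}$ contains it. A \textbf{jump} is a value $t$ with $|f(p(t))|>1$, and its \textbf{size} is
\[
\sigma(t)=\max_{Q,Q'\in f(p(t))}\frac{\|Q-Q'\|}{\|p(t)\|}.
\]
For $0\le\eps<1$, let $J_\eps(k,n)$ be the largest number of jumps of size greater than $\eps$, over all preferences and all regular segments.
\end{defn}

Thus $J_0$ counts all jumps. Stable matchings at the same population have the same unmatched masses (Corollary~\ref{cor:rigid}). To pass from $Q$ to $Q'$, a mass $\|Q-Q'\|/2$ on each side must therefore change partner type, so $\sigma(t)$ is a share of the population. The function $J_\eps$ is symmetric in $k$ and $n$. It is nondecreasing in both, since we can add an unacceptable type of small generic mass.

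In all our examples acceptability is mutual, and unlisted partners rank below $\out$. The first example uses the preferences of the running example of \citet{ST26}.

\begin{example}\label{ex:switch}
Take men $a,b$ and women $u,v$ with
\[
a:\ v\succ u,\qquad b:\ u\succ v,\qquad u:\ a\succ b,\qquad v:\ b\succ a.
\]
Let $p_u=p_v=K$ and $p_b=K+\eta$ with $\eta\ge0$, and let $g=p_a+p_b-2K$ be the excess of men. Since $b$ ranks $u$ first and $p_b\ge p_u$, woman $u$ is fully matched in every stable $Q$.
\begin{itemize}
\item If $g<0$, then $v$ is partly unmatched. So $a$ is entirely matched to $v$, and $Q_{a,u}=0$.
\item If $g>0$, some man is partly unmatched. If it is $a$, then $Q_{a,u}=K$. If it is $b$, then $Q_{b,v}=K$ and so $Q_{b,u}\le\eta$. In both cases $Q_{a,u}\ge K-\eta$.
\item If $g=0$, the stable matchings are exactly those that leave nobody unmatched, and there is more than one. Indeed, an unmatched man and an unmatched woman would block, while every pair has a member who ranks the other second.
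\end{itemize}
\end{example}

\section{Structure of $f(p)$}

Let $G(Q)$ be the graph on $M\cup W\cup\{\out\}$ whose edges are the positive entries of $Q$. Its \textbf{root component} is the component containing $\out$. We use two known results. The first is the existence of man-optimal and woman-optimal stable matchings, expressed in terms of cutoffs.

\begin{lem}[Extreme matchings. \citealp{BB02}]\label{lem:BB}
For every $p$ there are $Q^M,Q^W\in f(p)$ such that $c_m(Q^M)\succeq_m c_m(Q)\succeq_m c_m(Q^W)$ for all $m\in M$ and $Q\in f(p)$.
\end{lem}

\begin{lem}[Continuity. \citealp{ST26}, Corollary 1, Theorems 1--2, Lemma 8]\label{lem:ST}
The correspondence $f$ is compact-valued and upper hemicontinuous, and it is continuous at $p$ exactly when $|f(p)|=1$. For $Q\in f(p)$, the root component of $G(Q)$ is a tree.
\end{lem}

By stability, every edge of $G(Q)$ has the form $\{i,c_i\}$. Working outward from $\out$, we see that $c_i$ is the parent of $i$ in the root component. Any other component consists of sets $A\subseteq M$ and $B\subseteq W$ with $p_A=p_B$. Hence $G(Q)$ is a spanning tree when $p$ is strongly nondegenerate.

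Next we prove a version of the classical comparative statics of entry \citep{GS85}. Let $Q$ and $Q'$ have cutoffs $c$ and $c'$. Say that $i$ is \textbf{worse off} in $Q'$ if $c'_i\prec_i c_i$, or if $c'_i=c_i$ and the entry on $\{i,c_i\}$ is larger in $Q'$. Define \textbf{better off} by exchanging $Q$ and $Q'$. No type is both.

\begin{lem}\label{lem:compare}
Let $Q\in f(p)$ and $Q'\in f(p')$, where $p'_m\le p_m$ for all $m$ and $p'_w\ge p_w$ for all $w$. In the root component of $G(Q)$, no man is worse off and no woman is better off in $Q'$.
\end{lem}

\begin{proof}
Let $\Delta=Q'-Q$. Suppose $\Delta_{m,w}>0$. Stability of $Q$ gives $w\preceq_m c_m$ or $m\preceq_w c_w$, so $m$ or $w$ is worse off. Likewise, a type whose unmatched mass increases is worse off. Symmetrically, every negative entry of $\Delta$ has an endpoint that is better off.

Let $X$ consist of the men who are worse off and the women who are better off. For $m,w\in X$ and $j\notin X$, including $j=\out$, we obtain $\Delta_{m,j}\ge0$ and $\Delta_{j,w}\le0$. Moreover,
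\[
\sum_{m\in X,\,j\notin X}\Delta_{m,j}-\sum_{w\in X,\,j\notin X}\Delta_{j,w}
=\sum_{m\in X}(p'_m-p_m)-\sum_{w\in X}(p'_w-p_w)\le0 .
\]
So every entry joining $X$ to its complement is unchanged.

If $X$ meets the root component, some $i\in X$ in that component has its parent $j=c_i$ outside $X$. The entry on $\{i,j\}$ is unchanged, so $i$ is not better off. Hence $i$ is a man who is worse off, and $c'_i\prec_i j$. Stability of $Q'$ gives $j\ne\out$ and $c'_j\succeq_j i$. Since $i$ is a child of $j$, we also have $i\succ_j c_j$. Thus the woman $j$ is better off, contradicting $j\notin X$.
\end{proof}

\begin{cor}\label{cor:rigid}
All matchings in $f(p)$ have the same root component, and they agree in the rows and columns of its types.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:compare} with $p'=p$, and again with the sides exchanged. No type in the root component of $G(Q)$ is better or worse off, so every edge of that component has the same entry in $Q'$. These entries exhaust the masses of its types. Exchanging $Q$ and $Q'$ completes the proof.
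\end{proof}

A \textbf{stable tree} is a spanning tree that equals $G(Q)$ for some stable $Q$ at some population. Given such a tree $T$ and any $p$, there is a unique real matrix $Q_T(p)$ supported on $T$ with the row and column sums prescribed by $p$. Its entry on the edge from $i$ to its parent is the mass of $i$'s side minus the mass of the opposite side, both summed over the subtree of $i$. Define the open convex cone
\[
C_T=\{p\in\mathcal P: Q_T(p)\text{ is positive on every edge of }T\}.
\]
On $C_T$ the matching $Q_T(p)$ is stable, so Corollary~\ref{cor:rigid} gives $f(p)=\{Q_T(p)\}$. The cones are therefore pairwise disjoint. Together they contain every strongly nondegenerate population.

\begin{prop}\label{prop:trees}
There are at most $\binom{n+k}{k}$ stable trees. If all pairs are mutually acceptable, there are exactly $\binom{n+k}{k}$.
\end{prop}

\begin{proof}
There are $\binom{n+k}{k}$ vectors $\alpha\in\mathbb Z_{\ge0}^M$ with $\sum_m\alpha_m\le n$. For each, define a population by
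\[
p^\alpha_m=\alpha_m+\frac1{k+1},\qquad p^\alpha_w=1 .
\]
Let $T$ be a stable tree in which each man $m$ has $\alpha_m$ children, and suppose the subtree of $i$ contains $\ell_i$ men. The women in this subtree, other than $i$, are exactly the children of these men. So the entry of $Q_T(p^\alpha)$ above $i$ is $\ell_i/(k+1)$ if $i$ is a man, and $1-\ell_i/(k+1)$ if $i$ is a woman. Both are positive, so $p^\alpha\in C_T$. As the cones are disjoint, $\alpha$ determines $T$.

Now suppose all pairs are mutually acceptable, and take any $\alpha$. No nonempty set of men has integer mass at $p^\alpha$, so $p^\alpha\in C_T$ for some $T$. Let $\beta$ count the children of the men in $T$. The entry above a man $m$ is
\[
\frac{\ell_m}{k+1}+\sum_{m'\text{ in the subtree of }m}(\alpha_{m'}-\beta_{m'}).
\]
This entry lies in $(0,1]$. That is clear if the parent of $m$ is a woman. If the parent is $\out$, no woman is unmatched, so the entry is at most $p^\alpha_M-n<1$. Hence the integer sum vanishes for every $m$, and induction from the leaves gives $\beta=\alpha$. So every $\alpha$ occurs.
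\end{proof}

\section{Discontinuities}

The first theorem counts all jumps.

\begin{thm}\label{thm:all}
For $k\ge2$ and $n\ge k^2$,
\[
\lfloor n/k^2\rfloor^{k}\le J_0(k,n)<\binom{n+k}{k}.
\]
The upper bound holds for all $k$ and $n$.
\end{thm}

The second shows that requiring the jumps to be large lowers the exponent by exactly two.

\begin{thm}\label{thm:large}
For $k\ge2$, $n\ge k^2$ and $0<\eps<1$,
\[
\lfloor n/k^2\rfloor^{k-2}\le J_\eps(k,n)\le \frac{k^2\,2^{k+6}}{\eps^2}\,(n+1)^{k-2}.
\]
\end{thm}

The third lets both sides grow. It determines $\log J_\eps$ up to an absolute constant factor.

\begin{thm}\label{thm:exp}
For $4\le k\le n$ and $0\le\eps<1$,
\[
\max\left\{2^{k-3},\ \binom{n+k}{k}^{1/20}\right\}\le J_\eps(k,n)<\binom{n+k}{k}.
\]
The lower bound holds even for segments along which only two masses change, by an arbitrarily small share of the total population.
\end{thm}

The upper bounds cover every point of multiplicity. At each jump counted in the lower bounds, the left and right limits of the unique stable matching differ, and in Theorems~\ref{thm:large} and~\ref{thm:exp} they differ by more than $\eps\|p(t)\|$. No selection from $f$ removes these jumps.

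\subsection{Proof of Theorem \ref{thm:all}}

A regular segment meets each $C_T$ in a possibly empty open interval. These intervals are disjoint, contain no jump, and cover all but finitely many values of $t$. Every jump therefore separates two consecutive intervals, and Proposition~\ref{prop:trees} gives the upper bound. The stable matching is affine on each interval, so it has one-sided limits at each jump. They are stable by Lemma~\ref{lem:ST}.

For the lower bounds, call a market \textbf{serial} if all women rank the men they accept consistently with one order on $M$. Let the men choose in that order, each filling his mass with the best remaining acceptable women. By induction along the order, the outcome is the unique stable matching. It is continuous in $p$.

We build a serial market, the \textbf{counter}, in which the cutoff of the $j$th man reads the $j$th digit of $t$. Each man after the first loses mass at unit speed. Whenever an earlier digit advances, an earlier man takes from him exactly enough women to cancel the accumulated loss.

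Fix integers $h,r\ge1$. Put $R=4(h+1)r$, and for $1\le j\le h+1$ put
\[
P_j=R^{h+1-j},\qquad s_j=h+2-j,\qquad \theta_j(t)=r\sum_{i<j}P_i-t .
\]
The men are $m_1,\dots,m_h$. For $0<t<rP_1$, man $m_1$ has mass $s_1t$, and $m_j$ has mass $\theta_j(t)$ for $j\ge2$. The women are
\[
w(i,d,j),\qquad 1\le i\le h,\quad 0\le d<r,\quad i<j\le h+2 .
\]
Woman $w(i,d,j)$ has mass $P_i$. She lists $m_i$ and then, if $j\le h$, man $m_j$. Man $m_j$ first lists the women $w(\cdot,\cdot,j)$ in any order. He then lists the women $w(j,d,j')$ in lexicographic order of $(d,j')$. Those with a given $d$ form his \textbf{block} $d$, which has mass $s_jP_j$. Let $S$ be the set of women $w(\cdot,\cdot,h+1)$, and let $z(t)$ be their total unmatched mass.

\begin{lem}\label{lem:counter}
Let $t=\sum_{i\le h}d_iP_i+\tau$, where $d_i\in\{0,\dots,r-1\}$ and $0<\tau\le2r$. Put $\tau_j=t-\sum_{i<j}d_iP_i$. Then $m_j$ takes exactly
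\begin{itemize}
\item all that remains of the women $w(\cdot,\cdot,j)$,
\item all of his blocks $0,\dots,d_j-1$, and
\item a mass $s_j\tau_{j+1}\le P_j/2$ of the next woman on his list, $w(j,d_j,j+1)$.
\end{itemize}
Moreover, $z(t)=\theta_{h+1}(t)-\tau$.
\end{lem}

\begin{proof}
We have $\tau_{h+1}=\tau$ and $\tau_j=d_jP_j+\tau_{j+1}$. Downward induction gives $\tau_j\le2rP_j$, so $s_j\tau_{j+1}\le2(h+1)rP_{j+1}=P_j/2$. In particular $t=\tau_1<rP_1$.

We now use upward induction on $j$. Let $2\le j\le h+1$, and suppose the earlier men choose as stated. The remaining mass of the women $w(\cdot,\cdot,j)$ is
\[
\sum_{i<j}(r-d_i)P_i-s_{j-1}\tau_j=\theta_j(t)+\tau_j-s_{j-1}\tau_j=\theta_j(t)-s_j\tau_j .
\]
For $j=h+1$ this is the formula for $z(t)$. For $j\le h$, man $m_j$ takes all of it and has $s_j\tau_j$ left for his blocks. Man $m_1$ likewise has $s_1\tau_1$ for his blocks, which starts the induction. Since $s_j\tau_j=d_j(s_jP_j)+s_j\tau_{j+1}$, man $m_j$ chooses as stated.
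\end{proof}

\begin{proof}[Proof of the lower bound]
Take the counter with $h=k-1$ and $r=\lfloor n/k^2\rfloor$. Add a man $m_k$ of mass $\theta_k(t)$ and women $u_1,v_1,\dots,u_r,v_r$ of mass one. Man $m_k$ lists $S$ in any order, and then
\[
v_1\succ u_1\succ v_2\succ u_2\succ\dots\succ v_r\succ u_r .
\]
The women in $S$ list $m_k$ second. Each $v_\ell$ lists only $m_k$, and each $u_\ell$ lists $m_k\succ m_{k-1}$. Put the $u_\ell$ at the top of the list of $m_{k-1}$, and increase his mass by $r$.

There are $r\bigl(k(k+1)/2+1\bigr)\le k^2r\le n$ women, all of constant mass. The men's masses have slopes $k,-1,\dots,-1$. No nonempty subset of these $k$ slopes sums to zero, so the segment is regular.

Fix digits $d_1,\dots,d_{k-1}$, and let $w^*=w(k-1,d_{k-1},k)\in S$. For an integer $0\le\ell\le r$ and a positive $\tau\in[\ell,\ell+1]$, extend the matching of Lemma~\ref{lem:counter} to a matching $Q^\ell(\tau)$ as follows.
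\begin{itemize}
\item Man $m_{k-1}$ also receives $u_{\ell+1},\dots,u_r$ and $\ell$ more units of $w^*$. These units are available because $r\le P_{k-1}/2$.
\item Man $m_k$ receives the rest of $S$, which has mass $\theta_k(t)-\tau-\ell$. He also receives $v_1,u_1,\dots,v_\ell,u_\ell$ and a mass $\tau-\ell$ of $v_{\ell+1}$, where $v_{r+1}=\out$.
\end{itemize}
Man $m_{k-1}$ gains $r$ units and $m_k$ receives $\theta_k(t)$, so this is a matching at $p(t)$. Whenever a man prefers a woman to his cutoff, either she is entirely matched to him, or she is fully matched and lists him last. Hence $Q^\ell(\tau)$ is stable.

At $\tau=\ell\in\{1,\dots,r\}$, the matchings $Q^{\ell-1}(\ell)$ and $Q^\ell(\ell)$ assign $u_\ell$ to different men. By regularity they are the left and right limits of the stable matching. The $r^k$ choices of $(d_1,\dots,d_{k-1},\ell)$ are the base-$R$ expansions of distinct values of $t$, and each value is a jump.
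\end{proof}

\subsection{Proof of Theorem \ref{thm:large}}

For the upper bound, we associate with each jump a box of cutoff vectors. The boxes have bounded overlap, and the box of a large jump is long in two directions.

\begin{proof}[Proof of the upper bound]
We show that on every regular segment
\begin{equation}\label{eq:squares}
\sum_{\text{jumps }t}\sigma(t)^2\le k^2\,2^{k+6}(n+1)^{k-2}.
\end{equation}
Put $\nu(w)=\sup_t p_w(t)/\|p(t)\|$ and $\nu(\out)=0$, and extend $\nu$ additively to sets. Each ratio is monotone in $t$, so its supremum is one of its two endpoint limits. Hence $\nu(W)\le2$.

For a jump $t$, take $Q^M$ and $Q^W$ from Lemma~\ref{lem:BB}, and define
\[
I_m=\{j\in W\cup\{\out\}:c_m(Q^M)\succeq_m j\succeq_m c_m(Q^W)\},\qquad
\mathcal B(t)=\prod_{m\in M}I_m .
\]

\emph{Step 1: each $c\in(W\cup\{\out\})^M$ lies in at most $2^k$ boxes.}
Let $D_w(c)$ be the favorite of $w$ in the set
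\[
E_w(c)=\{\out\}\cup\{m:w\succeq_m c_m\}.
\]
If $c$ is the vector of men's cutoffs in a stable matching, then $D_w(c)$ is her best partner. Indeed, $E_w(c)$ contains all her partners, and by stability its other members rank below her cutoff.

Let $c\in\mathcal B(t)$, and let $A$ and $B$ be the men and women outside the root component at $p(t)$. By Corollary~\ref{cor:rigid}, these sets are well defined and nonempty, and $p(t)\in H_{A,B}$. We have
\[
E_w(c(Q^M))\subseteq E_w(c)\subseteq E_w(c(Q^W)).
\]
If $w\notin B$, she has the same best partner in $Q^M$ and $Q^W$. This partner is then $D_w(c)$, and it is not in $A$. If $w\in B$, her best partner in $Q^M$ is in $A$. Men outside $A$ have only one possible cutoff, so the first inclusion adds only men in $A$, and $D_w(c)\in A$. Therefore
\[
B=\{w:D_w(c)\in A\}.
\]
So $c$ and $A$ determine $B$. They also determine $t$, because the segment meets $H_{A,B}$ at most once.

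\emph{Step 2: writing $y_m=\nu(I_m)$, we have $\sigma(t)^2\le32\sum_{\{m,m'\}}y_my_{m'}$, summed over pairs of distinct men.}
Let $m^*$ maximize $y_m$, and let $U$ be the set of women in $\bigcup_{m\ne m^*}I_m$. Consider $w\notin U$. Each man other than $m^*$ either prefers her to his cutoff in every stable matching at $p(t)$, or is her partner in none. Let $\phi(w)$ be her favorite among $\out$ and the men of the first kind. By stability, her only possible partners are $\phi(w)$ and $m^*$.

If she prefers $\phi(w)$, she is always entirely matched to $\phi(w)$. Otherwise $m^*$ has all of her mass when she is above his cutoff, and none when she is below it. Hence, for $Q,Q'\in f(p(t))$ and $\Delta=Q'-Q$, the entries $\Delta_{m^*,w}$ with $w\notin U$ are all nonnegative or all nonpositive. Unmatched masses agree in $Q$ and $Q'$, so
\[
\sum_{w\notin U}|\Delta_{m^*,w}|=\Bigl|\sum_{w\in U}\Delta_{m^*,w}\Bigr|\le p_U(t).
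\]
The columns outside $U$ thus contribute at most $2p_U(t)$ to $\|\Delta\|$. So do the columns in $U$. It follows that $\sigma(t)\le4\sum_{m\ne m^*}y_m$. Squaring and using $y_m^2\le y_my_{m^*}$ proves the claim.

\emph{Step 3: summation.}
Fix distinct men $m,m'$. At each jump, $y_my_{m'}\le\sum_{c\in\mathcal B(t)}\nu(c_m)\nu(c_{m'})$. By Step 1, the sum of $y_my_{m'}$ over all jumps is at most
\[
2^k\sum_{c}\nu(c_m)\nu(c_{m'})\le2^{k+2}(n+1)^{k-2}.
\]
There are fewer than $k^2/2$ pairs, so Step 2 gives \eqref{eq:squares}.
\end{proof}

For the lower bound, we use Example~\ref{ex:switch} to turn small continuous oscillations into large jumps.

\begin{lem}\label{lem:amplify}
Take a serial market with $k$ man types and $n$ woman types, a segment, and a set $S$ of women with total unmatched mass $z(t)$. Suppose $\theta$ is affine and $\theta-z$ takes nonzero values of alternating sign at $t_0<\dots<t_N$. Then $J_\eps(k+2,n+2)\ge N$ for every $\eps<1$. If $\theta$ is constant, the four added types have constant masses, which may be taken arbitrarily large.
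\end{lem}

\begin{proof}
Add the types $a,b,u,v$ of Example~\ref{ex:switch}. Put $S$ at the top of the list of $a$, and let the women in $S$ list $a$ last. Set $p_a=K+\theta(t)$ and $p_b=p_u=p_v=K$, with $K$ so large that $p_a$ exceeds $p_S$ throughout. Then add $\eta\in(0,1)$ to the mass of every man, old or new. Each $H_{A,B}$ contains the resulting segment for at most one $\eta$, so the segment is regular for all small $\eta$.

Let $z_\eta(t)$ be the unmatched mass of $S$ in the perturbed serial market. A matching of the enlarged market is stable exactly when the old men choose serially, $a$ takes the remainder $z_\eta(t)$ of $S$, and the residual market on $a,b,u,v$ is matched stably. This residual market is Example~\ref{ex:switch} with excess
\[
g(t)=\theta(t)+2\eta-z_\eta(t).
\]
The function $g$ is continuous, and for small $\eta$ it has alternating signs at the $t_i$. Each of its zeros is a jump, so it has finitely many. Between consecutive $t_i$ there is therefore a zero at which $g$ changes sign.

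On one side of such a zero $Q_{a,u}=0$, and on the other $Q_{a,u}\ge K-\eta$. Both one-sided limits fully match the same residual $2\times2$ market, so they differ by at least $K-\eta$ in each of its four entries. The total population is $4K+O(1)$ as $K\to\infty$, uniformly in $t$ and $\eta$. For large $K$, all $N$ jumps have size greater than $\eps$.
\end{proof}

\begin{proof}[Proof of the lower bound]
For $k=2$, Example~\ref{ex:switch} with $p_a=K+t$ and small generic $\eta>0$ gives one jump of size close to one. For $k\ge3$, take the counter with $h=k-2$ and $r=\lfloor n/k^2\rfloor$, and let $\theta=\theta_{h+1}-1$. By Lemma~\ref{lem:counter}, $\theta(t)-z(t)=\tau-1$ for each of the $r^{k-2}$ digit vectors. This is negative at $\tau=1/2$ and positive at $\tau=3/2$. Lemma~\ref{lem:amplify} gives at least $r^{k-2}$ jumps of size greater than $\eps$, using $k$ men and $r\bigl(k(k-1)/2-1\bigr)+2\le n$ women.
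\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}\label{sec:exp}

The upper bound is part of Theorem~\ref{thm:all}. For the lower bound we give two serial markets, in each of which only two masses move.

In the first, there are groups $0,\dots,h$ with $h\ge1$. Group $i$ consists of a man $m_i$ and a woman $w_i$. Everyone ranks the opposite side by increasing index, except that members of the same group are unacceptable to each other. Both types in group $0$ have mass $t\in(0,2^{h+1})$. Both types in group $i\ge1$ have mass $2^{h+1-i}$.

\begin{lem}\label{lem:groups}
In this market, the total unmatched mass of women is the distance from $t$ to $2+4\mathbb Z$.
\end{lem}

\begin{proof}
Put $z_0=t$ and $z_i=|z_{i-1}-2^{h+1-i}|$. We claim that the stable matching of groups $0,\dots,i$ leaves unmatched a mass $z_i$ of each type in one group, and nobody else. This holds for $i=0$.

Suppose it holds for $i-1$, with the unmatched mass in group $j$. Match a mass $\min\{z_{i-1},2^{h+1-i}\}$ of the unmatched part of $m_j$ to $w_i$, and do the same for $w_j$ and $m_i$. No old cutoff worsens, so no old pair blocks. Every old type lists the newcomers last. A newcomer could therefore block only with an old type that is still partly unmatched, but then the newcomer is entirely matched to that type. So the matching is stable, and it leaves $z_i$ unmatched on each side of group $i$ or group $j$.

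Finally, induction shows that for $i\ge1$, $z_i$ is the distance from $t$ to the nearest odd multiple of $2^{h+1-i}$.
\end{proof}

Let $S$ contain all the women. Then $1-z(t)$ changes sign at each of the $2^h$ odd integers in $(0,2^{h+1})$. Lemma~\ref{lem:amplify} with $\theta=1$ gives
\begin{equation}\label{eq:groups}
J_\eps(h+3,h+3)\ge2^h .
\end{equation}

The second market is useful when $n$ is much larger than $k$. Fix $h,r\ge1$ and put $L_i=r^{h-i}$ for $0\le i\le h$. Layer $i\in\{1,\dots,h\}$ has two men $m_i,m'_i$, and women $w_{i,0},\dots,w_{i,r}$ of mass $L_i$ each. The men $m_1,m'_1$ have masses $t$ and $L_0-t$, where $0<t<L_0$. For $i\ge2$, both men have mass $L_{i-1}$.

Man $m_i$ lists the even-numbered women of layer $i-1$, if any, and then layer $i$ in increasing order. Man $m'_i$ lists the odd-numbered women of layer $i-1$, if any, and then layer $i$ in decreasing order. Women rank the men who list them in the order $m_1,m'_1,m_2,m'_2,\dots$.

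\begin{lem}\label{lem:layers}
In this market, the total unmatched mass of the odd-numbered women of layer $h$ is the distance from $t$ to $2\mathbb Z$.
\end{lem}

\begin{proof}
Let $z_i$ be the distance from $t$ to $2L_i\mathbb Z$. Suppose that $m_i$ and $m'_i$ have masses $z_{i-1}$ and $L_{i-1}-z_{i-1}$ left for layer $i$, as they do for $i=1$. Lay the women of this layer end to end on $[0,L_{i-1}+L_i]$. The two men take from opposite ends and leave the window $[z_{i-1},z_{i-1}+L_i]$. The mass of odd-numbered women in the window is the distance from $z_{i-1}$ to $2L_i\mathbb Z$, which is $z_i$. The even-numbered women have the remaining $L_i-z_i$. If $i<h$, the men $m_{i+1}$ and $m'_{i+1}$ take these remainders and have $z_i$ and $L_i-z_i$ left, which continues the induction. The case $i=h$ is the claim.
\end{proof}

Lemma~\ref{lem:amplify} with $\theta=1/2$ now gives
\begin{equation}\label{eq:layers}
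J_\eps\bigl(2h+2,\ h(r+1)+2\bigr)\ge r^h .
\end{equation}

\begin{proof}[Proof of the lower bound]
Inequality \eqref{eq:groups} gives $J_\eps(k,n)\ge2^{k-3}\ge2^{k/5}$. Next take $r=\lfloor n/k\rfloor$ and $h=\lfloor k/2\rfloor-1\ge k/5$. Then $2h+2\le k$ and $h(r+1)+2\le(k-2)r+2\le n$, so \eqref{eq:layers} gives $J_\eps(k,n)\ge r^{k/5}$. With $\rho=\max\{2,r\}$,
\[
\binom{n+k}{k}\le\bigl(e(\rho+2)\bigr)^k\le\rho^{4k}\le J_\eps(k,n)^{20}.
\]
In both constructions $\theta$ is constant, so only two masses move. Their change is an arbitrarily small share of the population when $K$ is large.
\end{proof}

\subsection{Monotone changes}

Two moving masses are the fewest possible in Theorem~\ref{thm:exp}.

\begin{prop}\label{prop:monotone}
Suppose that along a regular segment all masses on one side are nonincreasing and all masses on the other are nondecreasing. Then the segment meets at most $kn+1$ of the cones $C_T$, and it has at most $kn$ jumps.
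\end{prop}

\begin{proof}
The men's cutoffs determine a stable tree, because the parent of $w$ is her favorite among $\out$ and the men with $w\succ_m c_m$. By Lemma~\ref{lem:compare}, each man's cutoff moves in only one direction as the segment passes from cone to cone. It therefore changes at most $n$ times.
\end{proof}

This gives a quantitative form of generic continuity.

\begin{cor}\label{cor:typical}
Fix $p$ and $\delta>0$, and obtain $p^\lambda$ by multiplying all men's masses by $e^\lambda$. For all real $\lambda$ outside a set of measure at most $4kn\delta$, the correspondence $f$ is single-valued and linear on the box
\[
\{q:\ e^{-\delta}<q_i/p^\lambda_i<e^{\delta}\text{ for all }i\}.
\]
\end{cor}

\begin{proof}
By Proposition~\ref{prop:monotone}, applied with parameter $e^\lambda$, at most $kn$ of the populations $p^\lambda$ lie outside the cones. Suppose $\lambda$ is farther than $2\delta$ from these exceptional values. Then the opposite corners $e^{\delta}p^{\lambda-2\delta}$ and $e^{-\delta}p^{\lambda+2\delta}$ of the box lie in one cone $C_T$. By Lemma~\ref{lem:compare}, every strongly nondegenerate point of the box has the men's cutoffs of $T$, and so lies in $C_T$. Such points are dense in the open box and $C_T$ is open and convex, so $C_T$ contains the box.
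\end{proof}

\section{Approximation of discrete markets}

\citet{ST26} show that, for a fixed set of types, the stable outcomes of growing discrete markets converge whenever the limiting stable matching is unique. The next result limits what can be expected when the number of types also grows, even logarithmically in the number of individuals. Here an integer population records the number of individuals of each type.

\begin{prop}\label{prop:discrete}
Fix $\eps\in(0,1)$. For every $h\ge2$ there is a market with $h+3$ types per side, and a sequence of $2^h-1$ integer populations with $O_\eps(2^h)$ individuals each, such that:
\begin{itemize}
\item each step adds two men of one fixed type and two women of one fixed type;
\item each population has a unique stable matching, which is integral;
\item at each step, more than a share $\eps$ of all individuals change partner type.
\end{itemize}
\end{prop}

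\begin{proof}
Take the market of Lemma~\ref{lem:groups} at $t=2,4,\dots,2^{h+1}-2$. Enlarge it as in Lemma~\ref{lem:amplify}, with $S$ containing all its women, $\theta=1$, $\eta=0$ and $K=\lceil2/(1-\eps)\rceil\,2^h$. The serial choices are unique and integral.

If $t\equiv2\pmod4$, the residual market has excess $g=1$. Example~\ref{ex:switch} then forces $Q_{a,u}=K$, and hence $Q_{b,v}=K$. If $t\equiv0\pmod4$, it has excess $g=-1$, which forces $Q_{a,v}=K-1$ and $Q_{b,u}=K$. Each step thus changes the partner type of at least $4K-2$ individuals of types $a,b,u,v$. The total population is at most $4K+2^{h+3}-7$, so the share affected is at least $4K/(4K+2^{h+3})>\eps$.
\end{proof}

In a market of $N$ individuals, $O(\log N)$ types are thus enough for almost everyone's partner to depend on a single count modulo four. This persists over $\Omega(N)$ consecutive steps. Everywhere in that range, miscounting one group by two men and two women gives the wrong prediction for almost the whole market.

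\section{Conclusion}

Continuity of the stable matching is generic, but a regular segment of populations can contain many discontinuities. For fixed $k\ge2$, the worst case is $\Theta(n^k)$ jumps, or $\Theta(n^{k-2})$ jumps larger than a fixed size. When both sides have many types, one moving mass produces at most $kn$ jumps, while two can produce exponentially many that each rematch almost everyone.

We have not determined how the constants in Theorems~\ref{thm:all} and~\ref{thm:large} depend on $k$. In particular, for $k=n$ our bounds place the base of the exponential growth between $2$ and $4$, and its value remains open.

\begin{thebibliography}{99}

\bibitem[Amenta and Ziegler(1999)]{AZ99}
Amenta, N. and Ziegler, G.M., 1999. Deformed products and maximal shadows of polytopes. In \emph{Advances in Discrete and Computational Geometry}, Contemporary Mathematics 223, pp.~57--90.

\bibitem[Ashlagi et~al.(2017)]{AKL17}
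Ashlagi, I., Kanoria, Y. and Leshno, J.D., 2017. Unbalanced random matching markets: The stark effect of competition. \emph{Journal of Political Economy}, 125(1), pp.~69--98.

\bibitem[Azevedo and Leshno(2016)]{AL16}
Azevedo, E.M. and Leshno, J.D., 2016. A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124(5).

\bibitem[Ba\"iou and Balinski(2002)]{BB02}
Ba\"iou, M. and Balinski, M., 2002. Erratum: The stable allocation (or ordinal transportation) problem. \emph{Mathematics of Operations Research}, 27(4), pp.~662--680.

\bibitem[Balinski and Russakoff(1984)]{BR84}
Balinski, M.L. and Russakoff, A., 1984. Faces of dual transportation polyhedra. \emph{Mathematical Programming Study}, 22, pp.~1--8.

\bibitem[Disser and Skutella(2013)]{DS}
Disser, Y. and Skutella, M., 2013. The simplex algorithm is NP-mighty. arXiv:1311.5935.

\bibitem[Gale and Shapley(1962)]{GS62}
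Gale, D. and Shapley, L.S., 1962. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1), pp.~9--15.

\bibitem[Gale and Sotomayor(1985)]{GS85}
Gale, D. and Sotomayor, M., 1985. Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics}, 11(3), pp.~223--232.

\bibitem[Kawarabayashi et~al.(2026)]{KWY26}
Kawarabayashi, K., Wada, H. and Yoneda, M., 2026. A sub-$3^n$ upper bound on the number of stable matchings. arXiv:2611.06604.

\bibitem[Postnikov(2009)]{Postnikov09}
Postnikov, A., 2009. Permutohedra, associahedra, and beyond. \emph{International Mathematics Research Notices}, 2009(6), pp.~1026--1106.

\bibitem[Sandholtz and Tai(2026)]{ST26}
Sandholtz, W. and Tai, A., 2026. Continuity of stable marriage correspondences. arXiv:2610.17460.

\bibitem[Zadeh(1973)]{Zadeh73}
Zadeh, N., 1973. A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Mathematical Programming}, 5, pp.~255--266.

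\end{thebibliography}
\end{document}
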